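# Combining Estimators Without Paying for the Dimension: ANCHOR-Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ estimators of a Gaussian mean $\theta\in\mathbb R^n$, all computed from the same observation, we want one estimator that is as good as the best of them. Known sharp oracle inequalities either restrict the candidates or compare against candidates run on degraded data. Bellec (2018) asked whether dependence on the data raises the price of aggregation, and whether that price depends on the statistical complexity of the candidates. He answered both questions for affine estimators. We answer them, in expected loss, for arbitrary measurable estimators. Let $R^\star(\theta)$ be the risk of the best candidate and let $D=R^\star(\theta/2)+\log M$. We show that:

*i) a black-box algorithm has risk at most $R^\star(\theta)+O(\sqrt D\log(MD))$ in every dimension;*

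*ii) this remainder has the optimal order when $D\gtrsim\log^2M$, and no dimension-free bound in terms of $R^\star(\theta)$ alone exists;*

*iii) for $n\ge3$, any estimator can be made to dominate the maximum likelihood estimator at every $\theta$, while a risk $R$ grows to at most $(1+\eta)R+\eta$, where $\eta=\tilde O(n^{-1/2})$ for polynomially bounded $\theta$.*

The method runs a baseline-safe experts algorithm along an artificial noise path and returns its last iterate.

## 1 Introduction

A statistician observes $X=\theta+Z$ with $Z\sim N(0,I_n)$ and has estimators $f_1,\dots,f_M$ at hand. They might be thresholding rules, greedy fits or trained denoising networks. The goal is a *sharp oracle inequality*

$$\mathbb E\|\hat f(X)-\theta\|^2\le\min_j\mathbb E\|f_j(X)-\theta\|^2+\text{price}.\tag{Oracle}$$

For fixed vectors $f_j$, the price has order $\log M$ (Nemirovski, 2000; Tsybakov, 2003). In practice the candidates depend on the same data that must be used to compare them. Bellec (2018, Section 1) asked whether this dependence costs anything, and whether statistically complex estimators are harder to aggregate. For affine estimators with bounded operator norms, he showed that both answers are no. We take up the general question.

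> *What does it cost to aggregate arbitrary estimators on their own data, and which measure of complexity determines that cost?*

**The Challenge.** Earlier results fall into three groups.

- **Sharp, for restricted candidates.** Methods based on unbiased risk estimates achieve (Oracle) for affine maps (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018).
- **Unrestricted, against another oracle.** Sample cloning (Nemirovski, 2000) accepts any candidates but competes with their risk on noisier data. Without a stability assumption, that risk can be much larger.
- **Safe, for special shrinkage rules.** Certain multiple shrinkage and thresholding estimators are never worse than $X$ (George, 1986; Zhou and Hwang, 2005). These constructions do not accept a black box.

**Technical Bottleneck: *Evaluating a Candidate Changes It.*** Independent validation data can be obtained only by degrading the candidate's input. We then learn how the candidate behaves at a different signal-to-noise ratio, and an arbitrary estimator may pass through a phase transition between the two.

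**Our Contributions.** We introduce ANCHOR-Hedge and prove three results.

- **Dimension-free aggregation.** The price is $O(\sqrt D\log(MD))$ with $D=R^\star(\theta/2)+\log M$. The risk on degraded data appears only under a square root, and only for the best candidate.
- **Optimality.** This order is necessary, including the logarithm. The weaker signal in $D$ is necessary too.
- **Baseline safety.** A wrapper makes any estimator exactly minimax at a small multiplicative cost.

| Approach | Arbitrary candidates | Constant 1 against the true risks | Proved to dominate $X$ |
|---|---|---|---|
| Affine aggregation | no | yes | no |
| Sample cloning | yes | no | no |
| ANCHOR-Hedge | yes | yes | no |
| ANCHOR-Hedge with the wrapper | yes | up to $1+\eta$ | yes |

**Technical Innovation.** Our starting point is the design of COMPASS-Hedge (Hu, Cai and Vlatakis-Gkaragkounis, 2026). That algorithm leaves a baseline only as far as its banked gains allow, and it takes the scale of its budget from the data instead of the worst case. We carry this design to a problem with a single observation.

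**1. A Last Iterate on an Artificial Time Axis.** We degrade the data in small steps and run Hedge from the noisiest copy back to the original. One further, imaginary round shows that the excess risk of the last iterate equals at most the rate at which a potential changes.

**2. A Self-Scaling Anchor.** The noise path contracts toward a pilot estimate. The potential then changes at a rate set by the pilot's error, which the algorithm does not need to know.

**3. A Tax on Banked Gains.** Gains made at one noise level may vanish at the next. Removing a small fraction of the bank in every round covers this loss and protects the baseline.

## 2 Related work and motivating scenarios

**Aggregation on the Same Data.** Further results for affine candidates are due to Dai et al. (2014) and Peng (2026). The closest nonlinear results concern Stein's unbiased risk estimate. Bellec and Zhang (2021) assume Lipschitz candidates, and Barnhard (2026) assumes bounds on their derivatives. Baraud, Giraud and Huet (2014) allow arbitrary candidates, but approximate them by linear models, pay for the dimension of those models, and have a leading constant above one.

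**Baseline Safety.** Paying for aggression out of past gains goes back to Even-Dar et al. (2008). Kapralov and Panigrahy (2011) combine baseline protection with discounting. Bounds that grow with the distance from a reference point are standard in parameter-free online learning (Orabona and Pál, 2016). We borrow these design ideas but use none of their theorems.

**Borrowed Tools.** Splitting a Gaussian observation by adding and subtracting noise is classical (Nemirovski, 2000). Our one-round inequality is of the kind used in mirror averaging (Juditsky, Rigollet and Tsybakov, 2008). One of our updates is Fixed-Share (Herbster and Warmuth, 1998). Treating the noise level as time underlies the I-MMSE formula (Guo, Shamai and Verdú, 2005) and stochastic localization (Eldan, 2013). Our first lower bound uses a constrained risk argument in the style of Brown and Low (1996). To our knowledge, the anchored last-iterate argument is new.

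**Why the Dimension Must Go.** In sparse and nonparametric problems, the best risk can be polylogarithmic in $n$. A remainder that grows as a power of $n$ would hide every difference among good candidates. Many useful candidates, such as hard thresholding and best-subset fits, are also discontinuous.

## 3 Preliminaries and problem setup

**Notation.** Norms are Euclidean, $\Pi_{\mathcal B}$ is projection onto a closed ball $\mathcal B$, and $\Phi$ is the standard normal distribution function. We write $\log_+x=\max(\log x,0)$. The letter $C$ denotes a universal constant that may change between occurrences. The noise variance is known and normalized to one.

**Definition 3.1 (Risk and oracle risk).** For measurable maps $f,f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$, set

$$R(f,\theta)=\mathbb E\|f(\theta+Z)-\theta\|^2,\qquad R^\star(\theta)=\min_jR(f_j,\theta).$$

We assume $M\ge2$ and nothing else about the candidates. Our estimators are randomized, and their risk includes this randomness. Averaging it out gives a deterministic estimator with no larger risk.

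We use two elementary facts. First, if $W\sim N(0,I_n)$ is independent of $X$, then $X_\pm=X\pm W$ are independent $N(\theta,2I_n)$ vectors with average $X$. Second,

$$\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|^2>16n\}\big]\le3e^{-n}.\tag{1}$$

This follows from $x\mathbf 1\{x>16n\}\le3e^{x/4-2n}$ and $\mathbb Ee^{\|Z\|^2/4}=2^{n/2}$.

## 4 Our results

### 4.1 Algorithm description and intuition

The core routine takes an observation $\xi$ and maps $g_j$ with values in the centered ball of radius $\rho\ge1$. Its parameters are a step size $h$, a learning rate $\lambda$, a length $T$, initial weights $w^0$, and a *tax* $\mathcal T$ acting on probability vectors.

> **Algorithm 1: PATH**
>
> 1. Draw $K$ uniformly from $\{0,\dots,T-1\}$ and independent $W_1,\dots,W_K\sim N(0,I_n)$.
> 2. Set $x_0=\xi$. For $k=1,\dots,K$, set
> $$x_k=\frac{x_{k-1}+\sqrt h\,W_k}{\sqrt{1+h}},\qquad y_k=\frac{x_{k-1}-W_k/\sqrt h}{\sqrt{1+h}}.$$
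> 3. Set $w=w^0$. For $k=K,\dots,1$, set $q=\mathcal T(w)$ and then $w_j\propto q_j\exp(-\lambda\|y_k-g_j(x_k)\|^2)$.
> 4. Set $q=\mathcal T(w)$ and return $\hat g=\sum_jq_jg_j(\xi)$.

We use two settings.

**Share setting.** There are $M$ maps, and the inputs are $\tau\in(0,1]$ and $\epsilon\in(0,\rho^2]$. Take $w^0$ uniform, $\mathcal T(w)_j=(1-\beta)w_j+\beta/M$, and

$$h=\frac{\tau}{8\rho^2},\qquad\lambda=\frac h{2(1+\tau)},\qquad\beta=1-e^{-\lambda\epsilon/2},\qquad T=\Big\lceil\frac{2\log M}{\lambda\epsilon}\Big\rceil.$$

**Safe setting.** There is a baseline $g_0$ and a challenger $g_1$. The inputs are $T$ and a level $L$ with $2\le L\le\rho^2/16$. Take $h=1/(8\rho^2)$ and $\lambda=1/(64\rho^2)$. The log-odds $s=\log(w_1/w_0)$ start at $-L$. The tax clips $s$ to $[-L,L]$ and then subtracts $\gamma=2L^{3/2}/\rho$.

The full algorithm also uses a possibly randomized *pilot* estimator $p$.

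> **Algorithm 2: ANCHOR-Hedge**
>
> 1. Form $X_\pm=X\pm W$.
> 2. Let $\mathcal B$ be the ball of radius $4\sqrt{2n}$ around $X_+$. Set the anchor $c=\Pi_{\mathcal B}(p(X_+))$.
> 3. Set $\xi=(X_--c)/\sqrt2$ and
> $$g_j(x)=\frac1{\sqrt2}\Big[\Pi_{\mathcal B}f_j\Big(\frac{X_++c+\sqrt2\,x}{2}\Big)-c\Big].$$
> 4. Run PATH in the share setting with $\rho=8\sqrt n$ and $\tau=\epsilon=1$. Return $\hat f=c+\sqrt2\,\hat g$.

The *default pilot* is hold-out selection among the candidates. It forms $U_{1,2}=X_+\pm\sqrt2\,W'$ with fresh standard Gaussian noise $W'$. It then returns whichever of the vectors $2f_k(U_1/2)$ is closest to $U_2$.

**Intuition.** The value $g_j(\xi)$ evaluates $f_j$ at the original observation $X$. The split therefore takes no data away from the final candidates. Its purpose is to place the anchor near $\theta$. A small contraction toward a nearby anchor barely changes the law of the data, whatever the dimension.

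### 4.2 Main results

**Theorem 4.1 (Dimension-free sharp oracle inequality).** ANCHOR-Hedge with the default pilot evaluates each candidate $O(n\log M)$ times. For every $n\ge1$ and $\theta\in\mathbb R^n$,

$$R(\hat f,\theta)\le R^\star(\theta)+C\sqrt D\,\log(MD),\qquad D=\min\{n,\ R^\star(\theta/2)+\log M\}.$$

With any other pilot $p$, the same inequality holds with $D=\min\{n,\ 1+\mathbb E\|p(X_+)-\theta\|^2\}$.

**Theorem 4.2 (Exact safety at a multiplicative price).** Let $n\ge3$. For any possibly randomized estimator $f$, there is an estimator $\tilde f$ that makes at most $n^2$ calls to $f$ and has both of the following properties.

- **Safety.** For every $\theta$,
$$R(\tilde f,\theta)\le n-\frac{(n-2)^2}{4(n+\|\theta\|^2)}.$$
- **Fidelity.** Let $\eta=C\log^{3/2}(n+\|\theta\|^2)/\sqrt n$. Whenever $\eta\le1$,
$$R(\tilde f,\theta)\le(1+\eta)R(f,\theta)+\eta.$$

**Theorem 4.3 (Lower bounds).**

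**(a)** Let $a\ge2$, $M\ge1$ and $\epsilon>0$ satisfy $0\le\Lambda:=\log(Ma/\epsilon)\le a$. There are a dimension $n$ and estimators $f_1,\dots,f_M$ such that every $\hat f$ with $R(\hat f,0)\le\epsilon$ satisfies

$$R(\hat f,\theta)\ge R^\star(\theta)+\frac{a\Lambda}{\sqrt{2\pi}}\Big(1-\frac{\Lambda^2}{6a^2}\Big)-2a$$

at some $\theta$ with $\|\theta\|=a$.

**(b)** For every $\Gamma>0$, there are a dimension $n$ and two estimators such that every $\hat f$ has a point $\theta$ with $R^\star(\theta)\le1/\Gamma$ and $R(\hat f,\theta)\ge\Gamma$.

**Remark 4.1 (Consequences).**

**(i) Efficiency.** Suppose $R^\star(\theta/2)=O(R^\star(\theta))$ and $R^\star(\theta)/\log^2M\to\infty$. Then $R(\hat f,\theta)\le(1+o(1))R^\star(\theta)$. If also $\log(n+\|\theta\|^2)=o(n^{1/3})$, Theorem 4.2 preserves this property and makes the aggregate exactly minimax.

**(ii) Sparse means.** At noise variance 2, universal soft thresholding has risk at most $2(2\log n+1)(s+1)$ on $s$-sparse vectors (Donoho and Johnstone, 1994). With this pilot, any candidates can be aggregated at price $O(\sqrt{s\log n}\,\log(Ms\log n))$, without knowing $s\ge1$.

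**(iii) Optimality.** Add the zero estimator to the family in Theorem 4.3(a). Then $R^\star(0)=0$, and $R^\star(\theta/2)\le a^2/4$ when $\|\theta\|=a$. Suppose an aggregate attains the remainder $\psi(R^\star(\theta/2))$ with $\psi$ nondecreasing and $\psi(0)\le\sqrt{Ma}$. Taking $\epsilon=\sqrt{Ma}$ gives

$$\psi(a^2/4)\ge\tfrac1{16}\,a\log(Ma)\qquad\text{whenever }32\le\log(Ma)\le2a.$$

The condition on $\psi(0)$ holds for any dimension-free remainder once $a$ is large. Hence $\sqrt D\log(MD)$ is the right order for large $D\gtrsim\log^2M$.

For arbitrary estimators, both of Bellec's questions therefore have the answer yes. The relevant complexity is the best candidate's risk at a weaker signal. By Theorem 4.3(b), its risk at the true signal cannot play this role, even with a large leading constant.

### 4.3 Analysis and proof sketch

Conditioning on the anchor reduces the analysis to the *anchored problem*:

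$$\xi\sim N(\vartheta,I_n),\qquad\|\vartheta\|\le\rho,\qquad\|g_j(x)\|\le\rho\ \text{ for all }j,x.$$

Let $w$ and $q$ be the final weights in PATH, and write

$$\ell_j=\|g_j(\xi)-\vartheta\|^2,\qquad\hat\ell=\|\hat g-\vartheta\|^2,\qquad V=\sum_jq_j\|g_j(\xi)-\hat g\|^2.$$

Let $r$ be the density ratio of $N(\sqrt{1+h}\,\vartheta,I_n)$ to $N(\vartheta,I_n)$, evaluated at $\xi$. Then

$$r=e^{vG-v^2/2},\qquad G\sim N(0,1),\qquad v=(\sqrt{1+h}-1)\|\vartheta\|\le\frac{h\|\vartheta\|}2.\tag{2}$$

The law of $r$ does not involve $n$. The analysis has four steps, proved in Appendix A.

**Step 1: From One Round to the Last Iterate.**

**Lemma 4.1.** Suppose that $\kappa:=1-\lambda(2/h+16\rho^2)\ge0$, that $w^0$ is positive, and that $\mathcal T$ is measurable with coordinates bounded away from zero. Then for every $j$,

$$\lambda\,\mathbb E\Big[\hat\ell-\ell_j+\frac\kappa4V\Big]\le\mathbb E\Psi_j+\frac1T\log\frac1{w^0_j},\qquad\Psi_j:=r\log w_j-\log q_j.$$

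*Implication:* It remains to bound a scalar expression in $r$ and the weights.

**Step 2: A Bound That Scales Itself.**

**Lemma 4.2.** In the share setting, for every $j$,

$$\mathbb E[\hat\ell-\ell_j]\le\epsilon+(1+\tau)\frac{\|\vartheta\|}{\sqrt{2\pi}}\Big(\log_+\frac{M\|\vartheta\|}{\epsilon}+4\Big).$$

*Implication:* The radius $\rho$ affects only the running time. Theorem 4.3(a) shows that the leading constant $1/\sqrt{2\pi}$ is optimal for the anchored problem.

**Step 3: Protecting a Baseline.**

**Lemma 4.3.** In the safe setting,

$$\mathbb E[\hat\ell-\ell_0]\le256\rho^2Le^{-L},$$

$$\mathbb E[\hat\ell-\ell_1+V/8]\le256\rho L^{3/2}\,\mathbb Eq_0+192\rho^2L\,(e^{-L}+1/T).$$

*Implication:* The challenger pays for safety in proportion to the weight left on the baseline. That weight is small when the baseline is much worse than the output.

**Step 4: Locating the Anchor.**

**Lemma 4.4.** The default pilot satisfies $\mathbb E\|p(X_+)-\theta\|^2\le8R^\star(\theta/2)+64(1+\log M)$.

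Lemmas 4.2 and 4.4 give Theorem 4.1. For Theorem 4.2, we apply Lemma 4.3 to a James–Stein baseline. The level $L$ is chosen from the data so that the baseline's gain over $X$ covers the loss.

## 5 Limitations & Future Work

Our inequalities hold in expectation, whereas Bellec's affine result also holds with high probability. We assume Gaussian noise of known variance. We do not claim that Theorem 4.1 is optimal for $D\ll\log^2M$, or that $\eta$ in Theorem 4.2 is optimal.

Theorem 4.3(b) uses a very large dimension. It leaves open whether a remainder of the form $(\sqrt{R^\star(\theta)}+1)\,\mathrm{polylog}(nM)$ is achievable. Extending the anchored path to prediction error under random design is another natural question.

## Appendix A. Proofs

### A.1 The last iterate (Lemma 4.1)

> **Proof Strategy.** We imagine that $\xi$ came from a slightly cleaner observation by one more step of the path. That step would reveal the loss of our output. Every round applies the same rule, so a change of measure compares the imagined run with the real one.

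**One round.** Fix a positive probability vector $q$ and vectors $g_k$ of norm at most $\rho$. Put $\bar g=\sum_kq_kg_k$, $d_k=g_k-\bar g$ and $V=\sum_kq_k\|d_k\|^2$. Let $Y\sim N(\vartheta,I_n/h)$ and $w_k^+\propto q_ke^{-\lambda\|Y-g_k\|^2}$. We claim that

$$\lambda\Big(\|\bar g-\vartheta\|^2-\|g_j-\vartheta\|^2+\frac\kappa4V\Big)\le\mathbb E\log w_j^+-\log q_j.\tag{3}$$

Set $\zeta_k=\lambda(\|Y-\bar g\|^2-\|Y-g_k\|^2)$ and $z_k=2\lambda\langle\vartheta-\bar g,d_k\rangle$. The variable $\zeta_k$ is Gaussian with mean $z_k-\lambda\|d_k\|^2$ and variance $4\lambda^2\|d_k\|^2/h$. By the definition of $\kappa$,

$$\mathbb Ee^{\zeta_k}=\exp\big(z_k-16\lambda^2\rho^2\|d_k\|^2-\kappa\lambda\|d_k\|^2\big).$$

Both $\|\vartheta-\bar g\|$ and $\|d_k\|$ are at most $2\rho$, and $\lambda\le1/(16\rho^2)$. Therefore

$$z_k^2\le16\lambda^2\rho^2\|d_k\|^2,\qquad|z_k|\le\tfrac12,\qquad\kappa\lambda\|d_k\|^2\le\tfrac14.$$

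We have $e^{z-z^2}\le1+z$ for $z\ge-1/2$, and $e^{-x}\le1-x/2$ for $x\in[0,1]$. These give

$$\mathbb Ee^{\zeta_k}\le(1+z_k)\big(1-\tfrac12\kappa\lambda\|d_k\|^2\big)\le1+z_k-\tfrac14\kappa\lambda\|d_k\|^2.$$

Since $\sum_kq_kz_k=0$, Jensen's inequality yields $\mathbb E\log\sum_kq_ke^{\zeta_k}\le-\kappa\lambda V/4$. Now (3) follows from

$$\log w_j^+-\log q_j=\zeta_j-\log\sum_kq_ke^{\zeta_k},\qquad\mathbb E\zeta_j=\lambda\big(\|\bar g-\vartheta\|^2-\|g_j-\vartheta\|^2\big).$$

**The imaginary round.** Let $w^{(k)}(x;W_1,\dots,W_k)$ be the final value of $w$ when PATH has input $x$ and length $K=k$. Let $\xi'\sim N(\sqrt{1+h}\,\vartheta,I_n)$ be independent of the noise vectors, and define

$$F_k=\mathbb E\log w_j^{(k)}(\xi';W_1,\dots,W_k).$$

Each $F_k$ is finite, because $\mathcal T$ is bounded below and differences of squared losses are integrable. Also $F_k\le0$ and $F_0=\log w_j^0$. By a change of measure,

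$$F_k=\mathbb E[r\log w_j\mid K=k].\tag{4}$$

Take one more independent standard Gaussian vector $W_0$, and realize $\xi$ through

$$\xi=\frac{\xi'+\sqrt h\,W_0}{\sqrt{1+h}},\qquad Y=\frac{\xi'-W_0/\sqrt h}{\sqrt{1+h}}.$$

These vectors are jointly Gaussian and uncorrelated, with laws $N(\vartheta,I_n)$ and $N(\vartheta,I_n/h)$. Hence $Y$ is independent of $(\xi,W_1,\dots,W_k)$.

By construction, $w^{(k+1)}(\xi';W_0,W_1,\dots,W_k)$ is the Hedge update of $q=\mathcal T(w^{(k)}(\xi;W_1,\dots,W_k))$ with losses $\|Y-g_i(\xi)\|^2$. Apply (3) conditionally on $(\xi,W_1,\dots,W_k)$, and then use (4):

$$\begin{aligned}\lambda\,\mathbb E[\hat\ell-\ell_j+\tfrac\kappa4V\mid K=k]&\le F_{k+1}-\mathbb E[\log q_j\mid K=k]\\&=F_{k+1}-F_k+\mathbb E[\Psi_j\mid K=k].\end{aligned}$$

Average over $k=0,\dots,T-1$. The differences telescope, and $F_T-F_0\le\log(1/w_j^0)$. ∎

### A.2 The share setting (Lemma 4.2)

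Here $\kappa=0$. Let $\alpha=(1-r)_+\in[0,1)$. Since $r\ge1-\alpha$ and $\log w_j\le0$, we have $r\log w_j\le(1-\alpha)\log w_j$. Concavity of the logarithm gives

$$\begin{aligned}\log q_j&\ge(1-\alpha)\log\frac{(1-\beta)w_j}{1-\alpha}+\alpha\log\frac\beta{M\alpha}\\&\ge(1-\alpha)\log w_j+\log(1-\beta)-\alpha\log\frac{M\alpha}\beta,\end{aligned}$$

where the last term is zero if $\alpha=0$. Thus

$$\Psi_j\le\frac{\lambda\epsilon}2+\alpha\log\frac{M\alpha}\beta.\tag{5}$$

The choice of $T$ gives $T^{-1}\log M\le\lambda\epsilon/2$. If $\vartheta=0$, then $\alpha=0$ and Lemma 4.1 finishes the proof.

Otherwise, (2) gives $0<v\le(1+\tau)\lambda\|\vartheta\|\le1/16$. The mean of $\alpha$ is the total variation distance between $N(0,1)$ and $N(v,1)$. Hence

$$\mathbb E\alpha=2\Phi(v/2)-1\le\frac v{\sqrt{2\pi}},\qquad\mathbb E\alpha^2\le\mathbb E(1-r)^2=e^{v^2}-1\le2v^2.$$

Using $\log x\le x/e$ with $x=\alpha/v$, we obtain

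$$\mathbb E\Big[\alpha\log\frac{M\alpha}\beta\Big]\le\mathbb E\alpha\cdot\log_+\frac{Mv}\beta+\frac{\mathbb E\alpha^2}{ev}\le\frac v{\sqrt{2\pi}}\log_+\frac{Mv}\beta+\frac{2v}e.$$

Since $\lambda\epsilon\le1/16$, we have $\beta\ge\lambda\epsilon/4$, so $Mv/\beta\le8M\|\vartheta\|/\epsilon$. Also $\log8+2\sqrt{2\pi}/e<4$. The last display is therefore at most

$$(1+\tau)\lambda\,\frac{\|\vartheta\|}{\sqrt{2\pi}}\Big(\log_+\frac{M\|\vartheta\|}\epsilon+4\Big).$$

Insert this and (5) into Lemma 4.1 and divide by $\lambda$. ∎

### A.3 The safe setting (Lemma 4.3)

> **Proof Strategy.** The quantity $-\log w_0$ is the gain banked against the baseline. Outside an event of probability $e^{-L}$, the change of measure shrinks the bank by a factor no smaller than $e^{-\sqrt L/\rho}$. The tax has already removed that much.

Here $\kappa=1/2$. Let $u(s)=\log(1+e^s)$, let $s$ be the log-odds of $w$, and let $\bar s$ be $s$ clipped to $[-L,L]$. Then

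$$\Psi_0=u(\bar s-\gamma)-r\,u(s),\qquad\Psi_1=u(\gamma-\bar s)-r\,u(-s),\qquad q_0=u'(\gamma-\bar s).$$

Put $\nu=\sqrt L/\rho\le1/4$, so that $\gamma=2L\nu\le L/2$.

We first record two properties of $u$. For $x\le0$, we have $u(x)\le e^x\le2u'(x)$. For $x\ge0$,

$$\frac{u(x)}{u'(x)}=x+xe^{-x}+(1+e^{-x})\log(1+e^{-x})\le x+2.$$

Hence

$$u(x)\le2L\,u'(x)\qquad\text{for all }x\le L.\tag{6}$$

Next, $u$ is positive and increasing with $u(-L)\le e^{-L}$. Therefore $u(\pm s)\ge u(\pm\bar s)-e^{-L}$.

**The typical event.** In (2), $v\le1/(16\rho)$. On $\{G\ge-\sqrt{2L}\}$ we thus have $r\ge e^{-\nu}$, and so

$$r\,u(\pm s)\ge e^{-\nu}u(\pm\bar s)-e^{-L}.$$

By (6), $(\log u)'\ge1/(2L)$ on $(-\infty,L]$. This gives $u(\bar s-\gamma)\le e^{-\nu}u(\bar s)$, and hence $\Psi_0\le e^{-L}$.

For the challenger, convexity gives $u(\gamma-\bar s)-u(-\bar s)\le\gamma q_0$. By (6),

$$(1-e^{-\nu})u(-\bar s)\le2L\nu\,u'(-\bar s)\le\gamma q_0.$$

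Adding these bounds gives $\Psi_1\le2\gamma q_0+e^{-L}$.

**The remaining event.** It has probability at most $e^{-L}$. On it, both $\Psi_0$ and $\Psi_1$ are at most $u(L+\gamma)\le2L$. Altogether,

$$\mathbb E\Psi_0\le3Le^{-L},\qquad\mathbb E\Psi_1\le2\gamma\,\mathbb Eq_0+3Le^{-L}.$$

Finally, $\log(1/w_0^0)\le e^{-L}$ and $\log(1/w_1^0)\le2L$. Lemma 4.1 with $1/\lambda=64\rho^2$ gives both claims. ∎

### A.4 The default pilot (Lemma 4.4)

This is the standard hold-out argument. The vectors $U_1$ and $U_2$ are independent with law $N(\theta,4I_n)$. Put $b_k=2f_k(U_1/2)$, so that $\mathbb E\|b_k-\theta\|^2=4R(f_k,\theta/2)$. Fix an index $k$ minimizing this risk, and let $\hat b$ be the selected vector.

Let $\Xi$ be the maximum of zero and the variables

$$\frac{\langle U_2-\theta,\ b_i-b_k\rangle}{2\|b_i-b_k\|},\qquad b_i\ne b_k.$$

Given $U_1$, these are standard normal. Hence $\mathbb P(\Xi>x)\le Me^{-x^2/2}$ and $\mathbb E\Xi^2\le2(1+\log M)$.

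The selection rule implies

$$\|\hat b-\theta\|^2-\|b_k-\theta\|^2\le2\langle U_2-\theta,\hat b-b_k\rangle\le4\Xi\big(\|\hat b-\theta\|+\|b_k-\theta\|\big).$$

Thus $\|\hat b-\theta\|\le\|b_k-\theta\|+4\Xi$. Square, use $(x+y)^2\le2x^2+2y^2$, and take expectations. ∎

### A.5 Proof of Theorem 4.1

Condition on $X_+$ and the pilot's randomness, both of which are independent of $X_-$. Then $c$ and the maps $g_j$ are fixed, and $\xi\sim N(\vartheta,I_n)$ with $\vartheta=(\theta-c)/\sqrt2$. The ball $\mathcal B$ has diameter $\sqrt2\rho$, so $\|g_j\|\le\rho$.

Let $\mathcal E=\{\theta\in\mathcal B\}$ and $t=\|\vartheta\|$. On $\mathcal E$, we have $t\le\rho$, and projection onto $\mathcal B$ does not increase distances to $\theta$. In particular, $2\ell_j\le\|f_j(X)-\theta\|^2$. Since $\|\hat f-\theta\|^2=2\hat\ell$, Lemma 4.2 gives

$$\mathbb E\big[\|\hat f-\theta\|^2\mathbf 1_{\mathcal E}\big]\le R(f_j,\theta)+2+2\,\mathbb E\big[t(\log_+(Mt)+4)\mathbf 1_{\mathcal E}\big].\tag{7}$$

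Moreover,

$$\mathbb E[t^2\mathbf 1_{\mathcal E}]\le\min\big\{64n,\ \tfrac12\mathbb E\|p(X_+)-\theta\|^2\big\}\le m^2,\qquad m:=\sqrt{CD}\ge1,$$

where we use Lemma 4.4 for the default pilot. We have $t\log_+(Mt)\le t\log(Mm)+t^2/m$. By Cauchy–Schwarz, the last expectation in (7) is at most $m(\log(Mm)+5)$.

The output always lies in $\mathcal B$. Outside $\mathcal E$, its loss is therefore at most $4\|X_+-\theta\|^2$. By (1), this event contributes at most $24e^{-n}$.

Since $M\ge2$ and $D\ge\log2$, all remainder terms together are at most $C\sqrt D\log(MD)$. Minimizing over $j$ proves the inequality. PATH evaluates each candidate at most $T=O(n\log M)$ times, and the default pilot adds one evaluation. ∎

### A.6 Proof of Theorem 4.2

> **Proof Strategy.** James–Stein shrinkage gains about $n^2/(n+\|\theta\|^2)$ over $X$. We estimate this budget from $X_+$ and spend at most half of it. Fidelity follows from a self-bounding inequality.

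We may assume that $f$ is deterministic. Otherwise, draw its seed once, apply the result for that seed, and average.

**The baseline.** Write $N=n+\|\theta\|^2$. Let $f_0(x)=x+\varphi(x)$, where

$$\varphi(x)=-\frac{(n-2)x}{n+\|x\|^2}.$$

Then $\|\varphi(x)\|\le\sqrt n/2$, and differentiation gives

$$2\operatorname{div}\varphi(x)+\|\varphi(x)\|^2\le-\frac{(n-2)^2}{n+\|x\|^2}.$$

For smooth $\varphi$ with bounded derivatives, Stein's (1981) identity states that $R(f_0,\theta)=n+\mathbb E[2\operatorname{div}\varphi(X)+\|\varphi(X)\|^2]$. By Jensen's inequality,

$$R(f_0,\theta)\le n-\frac{(n-2)^2}{2N}.\tag{8}$$

**The wrapper.** Put $f_1=f$ and form $X_\pm=X\pm W$. For a universal constant $A\ge1$ chosen below, set

$$L=2\log\big(A(n+\|X_+\|^2)\big),\qquad\rho^2=16(n+L),\qquad T=n^2.$$

Note that $2\le L\le\rho^2/16$. Let $c=X_+$, and let $\mathcal B$ be the ball of radius $\sqrt2\rho$ around $c$. Define $\xi,g_0,g_1$ as in step 3 of Algorithm 2. Run PATH in the safe setting and return $\tilde f=c+\sqrt2\,\hat g$.

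Here $\vartheta=(\theta-X_+)/\sqrt2$ is standard Gaussian. Lemma 4.3 applies conditionally on $X_+$ whenever $\|\vartheta\|\le\rho$. With $Q=2+4\|\vartheta\|^2/n$, the triangle inequality gives

$$N/Q\le n+\|X_+\|^2\le NQ.\tag{9}$$

**Safety.** In this paragraph, constants do not depend on $A$. If $\|\vartheta\|\le\rho$, the conditional excess risk over $f_0$ is at most

$$512\rho^2Le^{-L}\le Cne^{-L/2}.$$

If $\|\vartheta\|>\rho$, the loss of $\tilde f$ is at most $8\|\vartheta\|^2$. In that case the definition of $\rho$ also gives $1\le e^{-L/2}e^{\|\vartheta\|^2/32-n/2}$.

By (9), $e^{-L/2}\le Q/(AN)$. Combining the two cases,

$$R(\tilde f,\theta)-R(f_0,\theta)\le\frac C{AN}\,\mathbb E\Big[Q\big(n+\|\vartheta\|^2e^{\|\vartheta\|^2/32-n/2}\big)\Big]\le\frac{Cn}{AN}.$$

The last step uses Cauchy–Schwarz, together with $\mathbb E[Q^2\|\vartheta\|^4]\le Cn^2$ and $\mathbb Ee^{\|\vartheta\|^2/16-n}\le1$.

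For $n\ge3$, we have $(n-2)^2\ge n/3$. A large universal $A$ therefore makes the excess at most $(n-2)^2/(4N)$. With (8), this proves safety. We now fix $A$.

**Fidelity.** Let $\eta_0=\log^{3/2}(N)/\sqrt n$. By choosing the constant in $\eta$ large, we may assume that $\eta_0$ is below any given universal constant. In particular, $\log N\le n$.

Let $\mathcal E=\{\|\vartheta\|^2\le16n\}$. On $\mathcal E$, we have $\|\vartheta\|\le\rho$ and $Q\le66$. By (9), $L\le C\log N$ and $\rho^2\le Cn$ there. Also $e^{-L}\le n^{-2}$. Define

$$S=\mathbb E\big[(\hat\ell+V/8)\mathbf 1_{\mathcal E}\big]<\infty.$$

The second inequality of Lemma 4.3 gives

$$S\le\tfrac12R(f,\theta)+C\eta_0\big(n\,\mathbb E[q_0\mathbf 1_{\mathcal E}]+1\big).\tag{10}$$

Let $\mathcal H$ be the event that $\|X-\theta\|\ge\frac34\sqrt n$ and $\|W\|\le4\sqrt n$. By Chebyshev's inequality, $\mathbb P(\mathcal H^c)\le C/n$. On $\mathcal H$, we have $\|f_0(X)-X_+\|\le4.5\sqrt n\le\sqrt2\rho$, so the projection leaves $f_0(X)$ unchanged. Therefore

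$$\ell_0=\tfrac12\|f_0(X)-\theta\|^2\ge\tfrac12\big(\tfrac34\sqrt n-\tfrac12\sqrt n\big)^2=\frac n{32}.$$

The bias–variance identity gives $q_0\ell_0\le q_0\ell_0+q_1\ell_1=\hat\ell+V$. Hence

$$nq_0\le32(\hat\ell+V)+n\mathbf 1_{\mathcal H^c}.$$

Substituting into (10) yields $S\le\frac12R(f,\theta)+C\eta_0(S+1)$. For small $\eta_0$, this rearranges to

$$\mathbb E\big[\|\tilde f-\theta\|^2\mathbf 1_{\mathcal E}\big]\le2S\le(1+C\eta_0)R(f,\theta)+C\eta_0.$$

Outside $\mathcal E$, (9) and $\log N\le n$ give $\rho^2\le C\|\vartheta\|^2$. The loss there is at most $2(\rho+\|\vartheta\|)^2\le C\|\vartheta\|^2$. By (1), this contributes at most $Ce^{-n}\le C\eta_0$. ∎

## Appendix B. The Price of Dependence

### B.1 Proof of Theorem 4.3(a)

> **Proof Strategy.** The signal is a single spike at the detection threshold. Each candidate searches one block of coordinates. The aggregate must search all blocks while keeping its risk at zero below $\epsilon$, which raises its threshold by $\Lambda/a$.

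Let $B=\lceil e^{a^2/2-\Lambda}\rceil$ and $n=MB$. Divide the coordinates into $M$ blocks of size $B$, and put $z=\Lambda/a\le1$. The estimator $f_j$ outputs $a$ in coordinate $i$ if $i$ lies in block $j$ and $X_i>a-z$. It outputs zero in every other coordinate.

**The oracle.** At $\theta=ae_i$, the candidate whose block contains $i$ has risk

$$a^2\Phi(-z)+a^2(B-1)\Phi(z-a).$$

Since $a-z\ge a/2$, the Gaussian tail bound gives

$$\Phi(z-a)\le\frac{e^{-(a-z)^2/2}}{(a-z)\sqrt{2\pi}}\le\frac{e^{-a^2/2+\Lambda}}a.$$

Thus $R^\star(ae_i)\le a^2\Phi(-z)+a$ for every $i$.

**The aggregate.** If $R(\hat f,0)\le\epsilon$, some coordinate $i$ has $\mathbb E_0\hat f_i^2\le\epsilon/n$. Under $\theta=ae_i$, the likelihood ratio satisfies $e^{a^2/2}\,d\mathbb P_0/d\mathbb P_{ae_i}=e^{-aZ_i}$. Minimizing pointwise over the value of $\hat f_i$,

$$\begin{aligned}\mathbb E_{ae_i}(\hat f_i-a)^2+e^{a^2/2}\,\mathbb E_0\hat f_i^2&=\mathbb E_{ae_i}\big[(\hat f_i-a)^2+e^{-aZ_i}\hat f_i^2\big]\\&\ge a^2\,\mathbb E\frac1{1+e^{aZ_i}}=\frac{a^2}2.\end{aligned}$$

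The last equality follows from the symmetry of $Z_i$. Our choice of $n$ gives $e^{a^2/2}\epsilon/n\le a$, so $R(\hat f,ae_i)\ge a^2/2-a$. Therefore

$$R(\hat f,ae_i)-R^\star(ae_i)\ge a^2\big(\Phi(z)-\tfrac12\big)-2a.$$

The claim follows from $\Phi(z)-\frac12\ge z(1-z^2/6)/\sqrt{2\pi}$. ∎

### B.2 Proof of Theorem 4.3(b)

> **Proof Strategy.** The mean is a vector of signs, and each candidate assumes a value for their product. The correct candidate can err only in two or more coordinates at once. The aggregate cannot avoid single errors.

For large $a$, let $n=\lfloor a^{-3/4}e^{a^2/2}\rfloor$ and $\omega=ne^{-a^2/2}$. Then $\omega\le1$ and $\omega\sim a^{-3/4}$. Let $\Theta=\{-a,a\}^n$. Define $f_1(x)$ and $f_2(x)$ as the nearest points of $\Theta$ with an even and an odd number of negative coordinates, respectively.

**The oracle.** Fix $\theta\in\Theta$ and consider the candidate with the correct parity. Any wrong output $\theta'$ differs from $\theta$ in some number $k\ge2$ of coordinates and has loss $4a^2k$. It is returned only if $X$ is at least as close to $\theta'$ as to $\theta$. This has probability $\Phi(-a\sqrt k)\le e^{-a^2k/2}/a$. Hence

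$$R^\star(\theta)\le\sum_{k\ge2}\binom nk4ak\,e^{-a^2k/2}\le4a\omega(e^\omega-1)\le8a\omega^2\le8a^{-1/2}.$$

**The aggregate.** Draw $\theta$ uniformly from $\Theta$. The pairs $(\theta_i,X_i)$ are independent, so every rule guesses the sign of $\theta_i$ incorrectly with probability at least $\Phi(-a)\ge e^{-a^2/2}/(6a)$. An incorrect sign costs at least $a^2$.

The average risk of any $\hat f$ is therefore at least $a\omega/6\sim a^{1/4}/6$, and some $\theta\in\Theta$ has at least this risk. Letting $a\to\infty$ proves the claim. ∎
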